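# A COVERING NUMBER IN THE MINIMAX RATE OF SUFFICIENT DIMENSION REDUCTION WITH MISSING PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sliced inverse regression with imputed predictors is root-$n$ consistent when the missingness depends only on the response and the relevant conditional expectations are smooth. We determine how much smoothness is needed when no case is complete. Each subject reveals at most $m\ge2$ of the $p$ predictors, and every set of $m$ predictors is revealed with probability bounded away from zero. We take $p$ fixed and the response bounded and continuous, and assume the linearity condition, bounded conditional fourth moments and nondegeneracy. The first two inverse moments range over a sufficiently large $\alpha$-Hölder ball, and the joint densities of response and pattern over a $\beta$-Hölder ball. If the structural dimension $K$ is at most $p-m$, the central subspace is estimable at the root-$n$ rate if and only if $\alpha+\beta\ge1/2$. For $\beta=0$, $\alpha<1/2$ and $p\ge10mK$, the minimax rate is exactly $n^{-c\alpha/(2\alpha+c-1)}$. Here $c$ is a covering number of the missingness patterns, equal to $2p-3$ if $m=2$ and to $\lceil(p-2)/(m-2)\rceil$ otherwise. In this regime the sliced inverse regression matrix is strictly harder to estimate than its column space.

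**Key words and phrases:** Central subspace, covering number, matching, minimax lower bound, missing at random, sliced inverse regression.

## 1. Introduction

Studies that record many variables seldom record all of them on the same subject. Consider the regression of a scalar response $Y$ on $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$. Sufficient dimension reduction (Cook (1998)) targets the *central subspace* (CS) $\mathcal S_{Y|\mathbf x}$, the smallest subspace $\mathcal S$ for which $Y\perp\!\!\!\perp\mathbf x\mid P_{\mathcal S}\mathbf x$. We write $K$ for its dimension. Sliced inverse regression (SIR, Li (1991)) estimates the CS by the column space of $\boldsymbol\Sigma^{-1}\mathbf M$, where $\boldsymbol\Sigma=\mathrm{cov}(\mathbf x)$ and $\mathbf M=\mathrm{cov}\{E(\mathbf x\mid Y)\}$.

Several versions of SIR accept missing predictors. Li and Lu (2008) used augmented inverse probability weighting, Yang and Wang (2019) used imputation after a preliminary reduction, and Kim and Shin (2026) used shrinkage of available-case moments. Our starting point is Zhu, Wang, and Zhu (2012), who imputed each $X_k$ and each product $X_kX_l$ by kernel regression on $Y$. They proved root-$n$ asymptotic normality of the resulting SIR matrix when the missingness depends on $Y$ alone, under smoothness of order at least two. Their estimator never needs to see more than two predictors together, so it applies to data without a single complete case.

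In this paper we ask how far the smoothness can be reduced for such data, and what is attainable once the root-$n$ rate is lost. Suppose that at most $m$ predictors are observed on any subject. Let $\alpha$ be the Hölder exponent of $E(\mathbf x\mid Y=y)$ and $E(\mathbf x\mathbf x^{\mathrm T}\mid Y=y)$, and let $\beta$ be that of the joint densities of response and missingness pattern. The value $\beta=0$ places no smoothness on the missingness mechanism. Define

$$
c=\begin{cases}2p-3,& m=2,\\ \lceil (p-2)/(m-2)\rceil,& m\ge3,\end{cases}
\qquad
\rho(r,s)=\min\Big\{\frac12,\ \frac{rs}{2s+r-1}\Big\}. \tag{1.1}
$$

The integer $c$ is the number of patterns of size $m$ needed to reveal two full rows of $\mathbf x\mathbf x^{\mathrm T}$. Over the model of Section 2.3, with $p\ge m+K$, we obtain three results.

1. The CS is estimable at the root-$n$ rate if and only if $\alpha+\beta\ge1/2$. A common smoothness exponent can thus be lowered to $1/4$, and no further.
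2. If $\beta=0$ and $p\ge10mK$, the minimax rate is $n^{-\rho(c,\alpha)}$, with no logarithmic factor. When $K=1$ it is enough that $p\ge2m+4$. If instead $\beta\ge\alpha$, the covering number drops out and the rate is $n^{-\rho(2,\alpha+\beta)}$.
3. If $\beta=0$ and $\alpha<1/2$, no estimator of $\boldsymbol\Sigma^{-1}\mathbf M$ has a rate exponent above $\alpha$. Since $\rho(c,\alpha)>\alpha$, the CS can be estimated polynomially faster than the SIR matrix.

Minimax rates are known for SIR with complete data (Lin et al. (2021)), and for linear regression with covariates missing completely at random (Wang et al. (2019), Risebrow and Berrett (2026)). In the latter results the patterns determine effective sample sizes and leave the power of $n$ unchanged. The exponent $\rho(2,\alpha+\beta)$ and the threshold $1/2$ are familiar from the work of Robins et al. (2008, 2009) on missing-data means and related functionals. The main contribution here is the slower exponent $\rho(c,\alpha)$ and the proof that it is exact. To our knowledge, it has not appeared before for this problem.

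Several of our tools have precedents. Robins et al. (2008) estimated a variance from very small cells containing two observations. Truncated multilinear expansions were used by them and by Kerkyacharian and Picard (1996). Shen et al. (2020) compared mixtures cluster by cluster. Aronow and Lopatto (2026) combined such a comparison with products of local density perturbations and with matching of density-weighted moments to high order, and ours is a construction of that kind. The additional task here is to find the exact order to which moments can be matched, which is a covering problem, and to show that an estimator succeeds at the next order.

Section 2 gives the estimators and their risk bounds, and Section 3 gives the lower bounds. Section 4 tabulates some exponents, and Section 5 states what remains open. Proofs are in the Appendix.

## 2. SIR with Matched Subjects

Throughout, $p\ge3$, $2\le m\le p$ and $1\le K<p$ are fixed, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The response has a positive density $f$ on $[0,1]$. We identify the vector $\boldsymbol\delta$ of missingness indicators with the set of observed coordinates. The data are $n$ independent copies of $(Y,\boldsymbol\delta,\mathbf x_{\boldsymbol\delta})$. Let $\mathcal A$ be the family of all $m$-element subsets of $\{1,\ldots,p\}$, and put

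$$
\pi_A(y)=\mathrm{prob}(\boldsymbol\delta=A\mid Y=y),\qquad g_A=\pi_Af .
$$

### 2.1. A brief review

The linearity condition states that $E(\mathbf x\mid\Gamma^{\mathrm T}\mathbf x)$ is affine in $\Gamma^{\mathrm T}\mathbf x$, where $\Gamma$ is a basis of the CS. If it holds and $\mathbf M$ has rank $K$, then $\mathcal S_{Y|\mathbf x}=\mathrm{span}(\boldsymbol\Sigma^{-1}\mathbf M)$ (Li (1991)).

Let the $p\times K$ matrix $\mathbf a$, with rows $a_k^{\mathrm T}$, be an orthonormal basis of $\mathrm{span}(\mathbf M)$. Choose $\Gamma=\boldsymbol\Sigma^{-1}\mathbf a(\mathbf a^{\mathrm T}\boldsymbol\Sigma^{-1}\mathbf a)^{-1}$, so that $\mathbf a^{\mathrm T}\Gamma=I_K$. With $U=\Gamma^{\mathrm T}(\mathbf x-E\mathbf x)$, linearity and conditional independence give

$$
\mathbf x=E\mathbf x+\mathbf aU+\mathbf z,\qquad \Gamma^{\mathrm T}\mathbf z=0,\qquad E(\mathbf z\mid U,Y)=0. \tag{2.1}
$$

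Let $\mathbf V_\nu$ be the covariance matrix of $\mathbf x$ when the law of $Y$ is replaced by an absolutely continuous law $\nu$ and the law of $\mathbf x$ given $Y$ is kept. By (2.1), $\mathbf V_\nu\Gamma=\mathbf a\,\mathrm{cov}_\nu(U)$, so $\mathbf V_\nu\Gamma\mathbf a^{\mathrm T}$ is symmetric. In terms of the columns $\mathbf v_k$ of $\mathbf V_\nu$,

$$
\mathbf v_k^{\mathrm T}\Gamma a_l=\mathbf v_l^{\mathrm T}\Gamma a_k,\qquad 1\le k<l\le p. \tag{2.2}
$$

Each equation involves only two columns. The weighting $\nu$ need not be known and may change from one equation to the next, but it must be common to all entries within an equation.

### 2.2. Matched estimation

For each $k<l$, fix $c$ distinct patterns in $\mathcal A$ such that every pair $\{k,j\}$ and $\{l,j\}$ lies in one of them. For $m=2$ take these pairs themselves. For $m\ge3$ take sets that contain $k$ and $l$ and together cover the other indices. For each variable $Z$ among $X_j$, $X_kX_j$ and $X_lX_j$, $1\le j\le p$, select one of these patterns, $A(Z)$, that reveals $Z$. Write $\mu_Z(y)=E(Z\mid Y=y)$.

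Divide $[0,1]$ into $H$ slices of equal length, and let $\widehat w_I$ be the proportion of responses in the slice $I$. We give two ways to compute a slice moment $\widehat\mu_I^{kl}(Z)$.

**Estimation of slice moments by matching:** Divide each slice into cells of length $h$. Call a cell *matched* if all $c$ patterns occur among the subjects whose responses fall in it. In each matched cell of $I$, record $Z$ from the first subject with pattern $A(Z)$. Let $\widehat\mu_I^{kl}(Z)$ be the average of these values, or zero if there are none.

**Estimation of slice moments by a Haar expansion:** Number the $c$ patterns so that $A_1=A(Z)$. Put $u_1=g_{A_1}\mu_Z$, $u_i=g_{A_i}$ for $i>1$, and $\Psi_Z=\int_Iu_1\cdots u_c$. We also allow $Z=1$, with any numbering. Let $\Pi_t$ denote averaging over $n2^t$ equal subintervals of $I$, and put $D_0=\Pi_0$ and $D_t=\Pi_t-\Pi_{t-1}$.

Take $c$ disjoint subsamples of size $n'=\lfloor n/c\rfloor$. On a subinterval $J$, estimate $\Pi_tu_i$ from the subjects of the $i$th subsample with $Y\in J$ and $\boldsymbol\delta=A_i$. To do so, sum $Z$ over them if $i=1$, count them if $i>1$, and divide by $n'|J|$. Differencing gives unbiased estimates $\widehat D_tu_i$.

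Call $\mathbf t=(t_1,\ldots,t_c)$ *admissible* if it is zero or its largest entry occurs at least twice, and put $\sigma(\mathbf t)=\sum_it_i-\max_it_i$. Given $N\ge1$, let $\widehat\Psi_Z$ be the sum of $\int_I\prod_i\widehat D_{t_i}u_i$ over the admissible $\mathbf t$ that have either

- at most two positive entries and $2^{\sigma(\mathbf t)}\le N$, or
- at least three positive entries and $2^{\sigma(\mathbf t)}\le N/(\log n)^{2c}$.

Set $\widehat\mu_I^{kl}(Z)=\widehat\Psi_Z/\widehat\Psi_1$, or zero if the denominator vanishes.

**Estimation of $\mathcal S_{Y|\mathbf x}$:** With either choice, let $\widehat\mu^{kl}=\sum_I\widehat w_I\widehat\mu_I^{kl}$, applied to vectors coordinatewise. Put

$$
\widehat{\mathbf v}^{kl}_j=\widehat\mu^{kl}(X_j\mathbf x)-\widehat\mu^{kl}(X_j)\,\widehat\mu^{kl}(\mathbf x),\qquad j=k,l.
$$

Let $\widehat{\mathbf M}$ be the covariance matrix of the vectors $\widehat\mu_I^{12}(\mathbf x)$ under the weights $\widehat w_I$, and let $\widehat{\mathbf a}$ hold its $K$ leading orthonormal eigenvectors. Our estimator $\widehat{\mathcal S}$ is the span of a least squares solution of (2.2),

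$$
\widehat\Gamma\in\operatorname*{argmin}_{\widehat{\mathbf a}^{\mathrm T}G=I_K}\|\widehat{\mathcal L}(G)\|,\qquad
\widehat{\mathcal L}(G)=\Big\{(\widehat{\mathbf v}_k^{kl})^{\mathrm T}G\,\widehat a_l-(\widehat{\mathbf v}_l^{kl})^{\mathrm T}G\,\widehat a_k\Big\}_{k<l}. \tag{2.3}
$$

### 2.3. Asymptotic properties

Fix $0<\alpha\le1$, $0\le\beta\le1$ and $L\ge1$. Let $\mathcal P$ be the class of distributions that satisfy the following conditions.

(1) The CS exists and has dimension $K$, and the linearity condition holds. The smallest eigenvalue of $\boldsymbol\Sigma$ and the $K$th largest eigenvalue of $\mathbf M$ are at least $1/L$.

(2) $E(\|\mathbf x\|^4\mid Y)\le L$. The functions $E(\mathbf x\mid Y=y)$ and $E(\mathbf x\mathbf x^{\mathrm T}\mid Y=y)$ are $\alpha$-Hölder with constant $L$.

(3) $\boldsymbol\delta\perp\!\!\!\perp\mathbf x\mid Y$, at most $m$ predictors are observed on any subject, and $1/L\le g_A\le L$ for all $A\in\mathcal A$.

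(4) $|g_A(y)-g_A(y')|\le L|y-y'|^\beta$ for all $A\in\mathcal A$ and $y\ne y'$.

When $\beta=0$, Condition (4) follows from (3). The minimax risk is

$$
\mathcal R_n=\inf_{\widetilde{\mathcal S}}\ \sup_{\mathcal P}\ \big\{E\|P_{\widetilde{\mathcal S}}-P_{\mathcal S_{Y|\mathbf x}}\|^2\big\}^{1/2},
$$

where the infimum is over all estimators. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds for large $n$, up to constants free of $n$.

**Theorem 1.** *Let $s=\alpha+\beta$, and let $H$ be a sufficiently large constant. The following bounds hold uniformly over $\mathcal P$.*

(i) *The matching estimator with $h\asymp\min\{n^{-1},n^{-c/(2s+c-1)}\}$ satisfies*
$$E\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|\mathbf x}}\|^2\lesssim n^{-2\rho(c,s)}.$$

(ii) *If $\beta\ge\alpha$, the Haar estimator with $N=\max\{1,n^{(1-2s)/(1+2s)}\}$ satisfies*
$$E\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|\mathbf x}}\|^2\lesssim n^{-2\rho(2,s)}.$$

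**Remark 1.** The rate in (i) balances a squared bias $h^{2s}$ against the reciprocal of the number of matched cells, which is of order $n^ch^{c-1}$. When $m=p$ we have $c=1$, and the rate is $n^{-1/2}$ for every $\alpha>0$. The slower rates below are therefore caused by the absence of complete cases.

## 3. Lower Bounds

Matching discards almost the whole sample when $nh\to0$. We show that for $\beta=0$ and large $p$ this costs nothing in rate. The construction correlates small fluctuations of $\mathrm{cov}(\mathbf x\mid Y)$ with fluctuations of the missingness probabilities, so that fewer than $c$ neighboring subjects carry almost no information about a rotation of the CS.

Assume $p\ge m+K$. Fix a $p\times K$ matrix $\mathbf a$ with orthonormal columns and the following properties.

(a) Every $K\times K$ minor of $\mathbf a$ is nonzero.

(b) The matrix $\mathbf a\mathbf a^{\mathrm T}$ has no zero entry, and its diagonal entries are distinct.

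(c) If $K=1$, no nontrivial combination of the $a_k^2$ with coefficients in $\{0,\pm1\}$ vanishes.

Each requirement excludes only a proper algebraic set of subspaces, so such a matrix exists. Let $\mathcal V$ be the space of symmetric matrices $W$ with $\mathrm{span}(W\mathbf a)\subseteq\mathrm{span}(\mathbf a)$. Fix a unit vector $\mathbf b$ orthogonal to $\mathrm{span}(\mathbf a)$, let $\mathbf e_1=(1,0,\ldots,0)^{\mathrm T}\in\mathbb R^K$, and put

$$
\Gamma_\theta=\mathbf a+\theta\,\mathbf b\mathbf e_1^{\mathrm T},\qquad F_\theta=I_p-\theta\,\mathbf a\mathbf e_1\mathbf b^{\mathrm T}.
$$

Then $F_\theta\mathbf a=\mathbf a$ and $\Gamma_\theta^{\mathrm T}F_\theta=\mathbf a^{\mathrm T}$.

Let $1/h$ be an integer, and put $\epsilon=h^\alpha$ and $\omega=h^\beta$. To each *node* $j=0,\ldots,1/h$ attach a matrix $W_j$ in the unit ball of $\mathcal V$, a vector $\zeta_j\in[0,1]^{\mathcal A}$, and the functions

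$$
\psi_j(y)=(1-|y/h-j|)_+,\qquad \varphi_j(y)=\min\{1,(2-|y/h-j|)_+\}.
$$

The $\psi_j$ sum to one, $\varphi_j=1$ wherever $\psi_j>0$, and at most four $\varphi_j$ are nonzero at any point. Write $\xi_{jA}=1+\omega\zeta_{jA}$, $W(y)=\sum_j\psi_j(y)W_j$ and $\phi(y)=(y,\ldots,y^K)^{\mathrm T}$.

In the *working model*, $Y$ is uniform, $\boldsymbol\delta\perp\!\!\!\perp\mathbf x\mid Y$, and

$$
\mathbf x\mid Y=y\ \sim\ N\big[\mathbf a\phi(y),\ \Omega_\theta\{W(y)\}\big],\qquad \Omega_\theta(W)=F_\theta(I_p+\epsilon W)F_\theta^{\mathrm T}, \tag{3.1}
$$

$$
\pi_A(y)=\frac1{32|\mathcal A|}\prod_j\{1-\varphi_j(y)+\varphi_j(y)\xi_{jA}\},\qquad A\in\mathcal A. \tag{3.2}
$$

With the remaining probability, which is at least $1/2$, only the response is recorded. The working model need not satisfy Condition (1). Lemma A.4 shows that a negligible modification of it belongs to $\mathcal P$ and has CS equal to $\mathrm{span}(\Gamma_\theta)$.

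Our sharpest bound uses the dimension condition

$$
p\ge10mK,\qquad\text{or}\qquad K=1\ \text{ and }\ p\ge2m+4. \tag{3.3}
$$

**Theorem 2.** *Let $p\ge m+K$. There is a constant $L_0=L_0(p,m,K)$ such that, for $L\ge L_0$, the bound*

$$
\mathcal R_n\gtrsim n^{-\rho(r,\ \alpha+(r-1)\beta)}
$$

*holds with $r=2$. Under (3.3) it holds for every $2\le r\le c$. These bounds remain true when $Y$ is known to be uniform.*

Combining Theorems 1 and 2 gives the minimax rates.

**Corollary 1.** *Let $p\ge m+K$ and $L\ge L_0$.*

(i) *$\mathcal R_n\lesssim n^{-1/2}$ if and only if $\alpha+\beta\ge1/2$.*

(ii) *If $\beta=0$, $\alpha<1/2$ and (3.3) holds, then*
$$\mathcal R_n\asymp n^{-c\alpha/(2\alpha+c-1)}.$$

(iii) *If $\beta\ge\alpha$, or if $p\le2m-2$, then $\mathcal R_n\asymp n^{-\rho(2,\alpha+\beta)}$.*

The SIR matrix depends on the actual law of $Y$, so the freedom to choose $\nu$ in (2.2) does not help in estimating it.

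**Theorem 3.** *Let $p\ge m+K$, $L\ge L_0$, $\beta=0$ and $\alpha<1/2$. For every $\alpha'>\alpha$,*

$$
\inf_{\widetilde{\mathbf T}}\ \sup_{\mathcal P}\ \big\{E\|\widetilde{\mathbf T}-\boldsymbol\Sigma^{-1}\mathbf M\|^2\big\}^{1/2}\gtrsim n^{-\alpha'} .
$$

## 4. An Illustration

Table 1 lists the exponents given by the theorems for a single index and $p=20$. Take $\alpha=1/4$ and $\beta=0$. Complete cases permit the rate $n^{-1/2}$. If every subject lacks at least one predictor the best rate is $n^{-1/3}$, and if only pairs are seen it is $n^{-37/146}$. Raising $\beta$ to $1/4$ restores the root-$n$ rate for every $m$.

Table 1. Rate exponents for $K=1$ and $p=20$.

| $(\alpha,\beta)$ | $m=2$, $c=37$ | $m=3$, $c=18$ | $m=5$, $c=6$ | $m=8$, $c=3$ | $11\le m\le19$, $c=2$ | $m=20$, $c=1$ |
|---|---|---|---|---|---|---|
| (0.10, 0) | 0.102 | 0.105 | 0.115 | 0.136 | 0.167 | 0.500 |
| (0.25, 0) | 0.253 | 0.257 | 0.273 | 0.300 | 0.333 | 0.500 |
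| (0.40, 0) | 0.402 | 0.404 | 0.414 | 0.429 | 0.444 | 0.500 |
| (0.10, 0.10) | 0.286 | 0.286 | 0.286 | 0.286 | 0.286 | 0.500 |
| (0.25, 0.25) | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

## 5. A Brief Discussion

For $p\ge m+K$ the root-$n$ threshold is settled, but two cases below it are not. When $0<\beta<\alpha$ and $c\ge3$, our upper and lower exponents differ. When $\beta=0$, $p>2m-2$ and (3.3) fails, we only know that the exponent lies between $\rho(c,\alpha)$ and $\rho(2,\alpha)$. Our estimators use $K$ and the smoothness parameters, and we have not derived their limiting distributions.

Like the usual theory of SIR, the class $\mathcal P$ restricts the inverse moments and leaves both the link function and $\mathrm{cov}(\mathbf x\mid\Gamma^{\mathrm T}\mathbf x)$ otherwise free. The least favorable regressions use both freedoms. The lower bounds therefore do not cover normal predictors or links of bounded smoothness.

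## Appendix

Four lemmas precede the proofs of the theorems. The sample size is large throughout. The constant $C$ may depend on the fixed parameters, including $H$ and $r$, but not on $n$, on the constant $\eta_0$ below, or on the distribution in $\mathcal P$. We write $\mathrm{He}^2(f_1,f_2)=\int(f_1^{1/2}-f_2^{1/2})^2$.

**Lemma A.1.** Assume (1)–(3), and let $H$ be a sufficiently large constant. For each slice $I$ and each $k<l$, let $\nu_I^{kl}$ be any absolutely continuous probability measure on $I$, possibly random. Put $w_I=\mathrm{prob}(Y\in I)$. Let $\Delta$ be the largest of the errors $|\widehat w_I-w_I|$ and $|\widehat\mu_I^{kl}(Z)-\int\mu_Z\,d\nu_I^{kl}|$. Then

$$
\|P_{\widehat{\mathcal S}}-P_{\mathcal S_{Y|\mathbf x}}\|\le C\min(\Delta,1).
$$

**Proof of Lemma A.1.** The loss is bounded, so we may assume that $\Delta$ is smaller than a suitable constant. Let $\mathbf V^{kl}$ be $\mathbf V_\nu$ for $\nu=\sum_Iw_I\nu_I^{kl}$. Let $\mathbf M^\circ$ be the covariance matrix of the vectors $\int E(\mathbf x\mid Y=y)\,d\nu_I^{12}(y)$ under the weights $w_I$. By (2),

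$$
\|\mathbf V^{kl}-\boldsymbol\Sigma\|+\|\mathbf M^\circ-\mathbf M\|\le C_0H^{-\alpha}, \tag{A.1}
$$

with $C_0$ free of $H$.

By (2.1), $\mathrm{span}(\mathbf M^\circ)\subseteq\mathrm{span}(\mathbf a)$. Also $\|\widehat{\mathbf M}-\mathbf M^\circ\|\le C\Delta$, so for large $H$ the $K$ leading eigenvalues of $\widehat{\mathbf M}$ exceed $1/(2L)$. The identity

$$
(I_p-\mathbf a\mathbf a^{\mathrm T})\widehat{\mathbf M}\widehat{\mathbf a}=(I_p-\mathbf a\mathbf a^{\mathrm T})(\widehat{\mathbf M}-\mathbf M^\circ)\widehat{\mathbf a}
$$

then gives $\|(I_p-\mathbf a\mathbf a^{\mathrm T})\widehat{\mathbf a}\|\le C\Delta$. After rotating the basis $\mathbf a$, and $\Gamma$ with it, we have $\|\widehat{\mathbf a}-\mathbf a\|\le C\Delta$.

Since $\|\Gamma\|\le C$, the matrix $\Gamma'=\Gamma(\widehat{\mathbf a}^{\mathrm T}\Gamma)^{-1}$ is within $C\Delta$ of $\Gamma$. It spans the CS and is feasible in (2.3). Each $\widehat{\mathbf v}_j^{kl}$ is within $C\Delta$ of the $j$th column of $\mathbf V^{kl}$, so (2.2) yields $\|\widehat{\mathcal L}(\Gamma')\|\le C\Delta$.

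Now let $\widehat{\mathbf a}^{\mathrm T}G=0$. The antisymmetric matrix $X=\boldsymbol\Sigma G\widehat{\mathbf a}^{\mathrm T}-\widehat{\mathbf a}G^{\mathrm T}\boldsymbol\Sigma$ satisfies $G^{\mathrm T}X\widehat{\mathbf a}=G^{\mathrm T}\boldsymbol\Sigma G$. Taking traces gives $\|X\|\ge\|G\|/L$. The upper triangle of $X$ is what $\widehat{\mathcal L}(G)$ becomes when the $\widehat{\mathbf v}_j^{kl}$ are replaced by columns of $\boldsymbol\Sigma$. By (A.1), $\|\widehat{\mathcal L}(G)\|\ge\|G\|/(2L)$ for large $H$ and small $\Delta$.

Taking $G=\widehat\Gamma-\Gamma'$ gives $\|\widehat\Gamma-\Gamma'\|\le4L\|\widehat{\mathcal L}(\Gamma')\|\le C\Delta$. All singular values of a feasible matrix are at least one, so the two projections differ by at most $C\Delta$. ∎

For $\mathcal B\subseteq\mathcal A$, let $T|_{\mathcal B}$ be the matrix $T$ with its entries outside $\bigcup_{A\in\mathcal B}A\times A$ set to zero. We say that $\mathcal B$ *covers* $T$ if $T|_{\mathcal B}=T$. Let $\mathcal V^\perp$ be the orthogonal complement of $\mathcal V$ among symmetric matrices.

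**Lemma A.2.** Let $\mathbf a$ satisfy (a)–(c), let $p\ge m+K$, and suppose that $t$ patterns cover a nonzero $T\in\mathcal V^\perp$. Then $t\ge2$. Under (3.3), $t\ge c$.

**Proof of Lemma A.2.** The space $\mathcal V$ consists of the symmetric matrices that are block diagonal with respect to $\mathrm{span}(\mathbf a)$ and its complement. Hence

$$
T=B\mathbf a^{\mathrm T}+\mathbf aB^{\mathrm T},\qquad \mathbf a^{\mathrm T}T\mathbf a=0, \tag{A.2}
$$

for some $p\times K$ matrix $B$ with rows $B_k^{\mathrm T}$. By (a), a nonzero vector in $\mathrm{span}(\mathbf a)$ has at most $K-1$ zero entries. Call a pair $\{k,l\}$ of distinct indices an *edge* if $T_{kl}\ne0$.

*Step 1:* Suppose one pattern covers $T$. If $\mathbf a^{\mathrm T}u=0$, then $Tu=\mathbf aB^{\mathrm T}u$ has at least $p-m\ge K$ zero entries, so $Tu=0$. Together with $\mathbf a^{\mathrm T}T\mathbf a=0$ this gives $T=0$, a contradiction. From now on assume (3.3).

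*Step 2:* We show that $t\ge c$ if there is a set $S$ of $d$ indices, $2\le d\le p/2$, with one of the following properties.

- $d=2$, all $2(p-2)$ pairs between $S$ and its complement are edges, and there is a further edge.
- $d\ge3$, and at least $d(p'-d)$ edges join $S$ to its complement, where $p'=p-K+1$.

In the second case (3.3) gives $d+\max(3,m/2)\le p'$. Hence

$$
d(p'-d)\ge d_0(p'-d_0)\quad\text{for }3\le d_0\le\min\{d,\max(3,m/2)\}.
$$

In particular, at least $3(p-K-2)\ge2p-3$ edges cross from $S$ to its complement. In both cases, then, there are at least $2p-3$ edges, and at least $2(p-2)$ of them cross. This settles $m=2$.

If $m\ge3$ and either $d=2$ or $m\le5$, a pattern contains at most $2(m-2)$ crossing edges. Thus $t\ge(p-2)/(m-2)$.

If $d\ge3$ and $m\ge6$, put $d_0=\min(d,m/2)$. A pattern contains at most $d_0(m-d_0)$ crossing edges, so

$$
t\ge\frac{p'-d_0}{m-d_0}\ge\frac{p'-3}{m-3}\ge\frac{p-2}{m-2}.
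$$

The last inequality is equivalent to $p-2\ge K(m-2)$, which holds by (3.3).

*Step 3:* Let $K=1$ and $p\ge2m+4$. With $z_k=B_k/a_k$, (A.2) reads

$$
T_{kl}=a_ka_l(z_k+z_l),\qquad \sum_kz_ka_k^2=0 .
$$

Group the indices by the value of $|z_k|$. By (c), at least two groups have a nonzero value. Indices in different groups form an edge, and so do indices with the same nonzero $z_k$. The edges therefore contain a triangle, and they cannot all cross a single partition into two sets.

If some union of groups has between $2$ and $p/2$ elements, Step 2 applies. Otherwise there are exactly two groups, of sizes $1$ and $p-1$. Split the larger group by sign, and add the remaining index to both parts. This gives two cliques with no common edge whose sizes sum to $p+1$, and hence at least $(p^2-1)/4$ edges.

For $m=2$ this number is at least $2p-3$. For $m\ge3$,

$$
t\ge\frac{p^2-1}{2m(m-1)}\ge\frac{p-2}{m-2},
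$$

because $p+2\ge2m+6\ge2m(m-1)/(m-2)$.

*Step 4:* Let $p\ge10mK$, and suppose $t<c$. Then $tm(m-1)<2mp$, so $T$ has fewer than $(2m+1)p$ nonzero entries. Let $\Lambda$ be the set of columns with at most $(p-K)/(K+1)$ nonzero entries. The number of other columns is less than

$$
\frac{(2m+1)(K+1)p}{p-K+1}\le5mK\le\frac p2 .
$$

Suppose $\mathbf a^{\mathrm T}u=0$ and $u$ is supported on $K+1$ indices of $\Lambda$. Then $Tu=\mathbf aB^{\mathrm T}u$ has at most $p-K$ nonzero entries, so $B^{\mathrm T}u=0$. Such vectors span all the vectors that are supported on $\Lambda$ and orthogonal to $\mathbf a$. The rows indexed by $\Lambda$ therefore satisfy $B_\Lambda=\mathbf a_\Lambda Q$ for a $K\times K$ matrix $Q$.

For $k\in\Lambda$, the part of column $k$ of $T$ in the rows $\Lambda$ is $\mathbf a_\Lambda(Q+Q^{\mathrm T})a_k$. If it were nonzero, it would have at least $|\Lambda|-K+1>(p-K)/(K+1)$ nonzero entries. It is thus zero for every $k\in\Lambda$, and $Q+Q^{\mathrm T}=0$.

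Replace $B$ by $B-\mathbf aQ$, which leaves $T$ unchanged. The set $S$ of nonzero rows of $B$ now has size $d$ with $1\le d<p/2$. For $k\in S$ and $j\notin S$ we have $T_{kj}=B_k^{\mathrm T}a_j$, which vanishes for at most $K-1$ values of $j$. If $d\ge3$, Step 2 applies.

For the remaining cases, (A.2) gives $\sum_{k\in S}(a_kB_k^{\mathrm T}+B_ka_k^{\mathrm T})=0$. This rules out $d=1$. If $S=\{k,l\}$, it forces $(B_k,B_l)$ to be a nonzero multiple of $(a_l,-a_k)$. That is immediate for $K=1$, and for $K\ge2$ it follows by expanding in a basis that contains $a_k$ and $a_l$. Up to a common factor,

$$
T_{kj}=a_l^{\mathrm T}a_j,\qquad T_{lj}=-a_k^{\mathrm T}a_j,\qquad T_{kl}=\|a_l\|^2-\|a_k\|^2\qquad(j\notin S).
$$

All are nonzero by (b), so Step 2 applies again. In every case $t\ge c$, a contradiction. ∎

**Lemma A.3.** Let $r\ge2$ and $s=\alpha+(r-1)\beta<1/2$. Put $1/h=\lceil n^{r/(2s+r-1)}\rceil$ and $\eta=\eta_0\omega^{r-1}$, and let $0\le\theta\le\eta\epsilon$. Suppose that for every $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|<r$ there is an affine map $\tau_{\mathcal B}:\mathcal V\to\mathcal V$ such that

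$$
\Omega_\theta(\tau_{\mathcal B}W)|_{\mathcal B}=\Omega_0(W)|_{\mathcal B},\qquad \|\tau_{\mathcal B}W-W\|\le C\eta\qquad(\|W\|\le1). \tag{A.3}
$$

If $\eta_0>0$ is a small enough constant, there are two priors with the following properties. Under each, the pairs $(\zeta_j,W_j)$ are i.i.d. The mean of $W_j$ is $0$ under the first and $\tau_\emptyset(0)$ under the second. The two mixture laws of the observed sample in the working model, with parameters $0$ and $\theta$ respectively, satisfy $\mathrm{He}^2\le C\eta_0^2+o(1)$.

**Proof of Lemma A.3.** *Step 1:* We construct the priors. Let $\lambda$ be the uniform law on the unit ball of $\mathcal V$. Under the first prior, with expectation $E_0$, $\zeta$ is uniform on $[0,1]^{\mathcal A}$ and $W\sim\lambda$ is independent of it.

Fix an integer $\ell\ge1/\alpha$. On the finite-dimensional space of polynomials $q$ of degree at most $\ell$ on $\mathcal V$, the functional $q\mapsto\int(q\circ\tau_{\mathcal B}-q)\,d\lambda$ has norm at most $C\eta$. Representing it in $L^2(\lambda)$ gives a polynomial $\chi_{\mathcal B}$, with $|\chi_{\mathcal B}|\le C\eta$ on the unit ball and $\int\chi_{\mathcal B}\,d\lambda=0$, such that

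$$
\int q\,(1+\chi_{\mathcal B})\,d\lambda=\int q\circ\tau_{\mathcal B}\,d\lambda\qquad(\deg q\le\ell). \tag{A.4}
$$

For a multi-index $\kappa=(\kappa_A)_{A\in\mathcal A}$, write $\xi^\kappa=\prod_A(1+\omega\zeta_A)^{\kappa_A}$ and $\mathcal B(\kappa)=\{A:\kappa_A>0\}$. The $\xi^\kappa$ with $|\kappa|<r$ form a basis of the polynomials in $\zeta$ of degree less than $r$. Define dual polynomials $\Xi_\kappa$ in that space by

$$
E_0(\Xi_\kappa\,\xi^{\kappa'})=\mathbf 1(\kappa=\kappa')\,E_0(\xi^\kappa),\qquad |\kappa|,|\kappa'|<r .
$$

Since $\omega\zeta_A=\xi_A-1$, we have $|E_0\{\Xi_\kappa(\omega\zeta)^{\kappa'}\}|\le C$ for $|\kappa'|<r$. By equivalence of norms, $|\Xi_\kappa|\le C\omega^{-(r-1)}$ on the unit cube. This in turn extends the bound $|E_0\{\Xi_\kappa(\omega\zeta)^{\kappa'}\}|\le C$ to all $\kappa'$. Expanding $\xi^{\kappa'}$, we obtain $|E_0(\Xi_\kappa\xi^{\kappa'})|\le C2^{|\kappa'|}$ for all $\kappa'$.

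The second prior, with expectation $E_1$, has density

$$
1+\sum_{|\kappa|<r}\Xi_\kappa(\zeta)\,\chi_{\mathcal B(\kappa)}(W)
$$

with respect to the first. The sum is at most $C\eta_0$ in absolute value, so this is a density for small $\eta_0$. The law of $\zeta$ is the same under both priors. For every $\kappa$ and every bounded function $q$,

$$
E_1\{\xi^\kappa q(W)\}=E_0(\xi^\kappa)\int q\,(1+\widetilde\chi_\kappa)\,d\lambda, \tag{A.5}
$$

where $|\widetilde\chi_\kappa|\le C2^{|\kappa|}\eta$, and $\widetilde\chi_\kappa=\chi_{\mathcal B(\kappa)}$ if $|\kappa|<r$. Taking $\kappa=0$ and using (A.4) gives $E_1W=\tau_\emptyset(0)$.

*Step 2:* We reduce to clusters. Condition on the responses, which are uniform and independent of the node variables under both mixtures. Join two subjects if their responses differ by at most $4h$, and call the connected components *clusters*. Different clusters involve disjoint sets of nodes. Both conditional laws are therefore products over clusters, and their squared Hellinger distance is at most the sum of those of the clusters.

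Fix a cluster with responses $y_1,\ldots,y_k$, and patterns $A_1,\ldots,A_k\in\mathcal A\cup\{\emptyset\}$. At most $4k$ nodes are involved. Expanding (3.2) and $\pi_\emptyset=1-\sum_{A\in\mathcal A}\pi_A$ gives

$$
\prod_{i=1}^k\pi_{A_i}(y_i)=\sum_{\boldsymbol\kappa}b_{\boldsymbol\kappa}\prod_j\xi_j^{\kappa_j},\qquad \sum_{\boldsymbol\kappa}|b_{\boldsymbol\kappa}|\le2^k . \tag{A.6}
$$

Every monomial in this sum satisfies $|\kappa_j|\le k$ and $\sum_j|\kappa_j|\le4k$. Since $\varphi_j=1$ wherever $\psi_j>0$, it also satisfies

$$
A_i\in\mathcal B(\kappa_j)\quad\text{whenever }A_i\ne\emptyset\text{ and }\psi_j(y_i)>0. \tag{A.7}
$$

Let $\mathbf W$ collect the matrices $W_j$ involved, and write $\lambda$ also for the product measure. Let $\Phi_\theta(\mathbf W)$ be the joint normal density, under (3.1), of the predictors observed in the cluster.

*Step 3:* Let $k<r$. Fix a monomial in (A.6), and put $\tau\mathbf W=(\tau_{\mathcal B(\kappa_j)}W_j)_j$. The map $\Omega_\theta$ is affine and $\sum_j\psi_j=1$, so (A.3) and (A.7) give $\Phi_0(\mathbf W)=\Phi_\theta(\tau\mathbf W)$. By (A.5), the contributions of this monomial to the two mixture densities are the same bounded multiple of

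$$
\int\Phi_\theta(\tau\mathbf W)\,d\lambda
\qquad\text{and}\qquad
\int\Phi_\theta(\mathbf W)\prod_j\{1+\chi_{\mathcal B(\kappa_j)}(W_j)\}\,d\lambda .
$$

By (A.4), these agree when $\Phi_\theta$ is replaced by its Taylor polynomial of degree $\ell$ at $\mathbf W=0$.

The density depends on $\mathbf W$ only through $\epsilon\mathbf W$. Near the identity covariance, the derivatives of a normal density with respect to its covariance, of any fixed order, are bounded in $L^1$. The Taylor remainder thus has $L^1$ norm at most $C\epsilon^{\ell+1}$ when all $\|W_j\|\le2$. Summing over monomials and patterns, the cluster contributes at most $C\epsilon^{\ell+1}$ to $\mathrm{He}^2$.

*Step 4:* Let $k\ge r$. The patterns have the same law under both mixtures, so we condition on them. Under the first prior $\mathbf W$ still has law $\lambda$. Under the second it has a density $1+D$ with respect to $\lambda$, where by (A.5) and (A.6)

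$$
D(\mathbf W)=\frac{\sum_{\boldsymbol\kappa}b_{\boldsymbol\kappa}\prod_jE_0(\xi^{\kappa_j})\,\big[\prod_j\{1+\widetilde\chi_{\kappa_j}(W_j)\}-1\big]}{E_0\prod_i\pi_{A_i}(y_i)} .
$$

The denominator is at least $(32|\mathcal A|)^{-k}$. Hence $|D|\le C^k\eta$.

Put $\overline\Phi_\theta=\int\Phi_\theta\,d\lambda$ and $\Phi^*=\int\Phi_\theta(1+D)\,d\lambda$. The two conditional densities are $\overline\Phi_0$ and $\Phi^*$. For normal laws with equal means and covariances near the identity, $\mathrm{He}$ is at most $C$ times the distance between the covariances. By convexity of $\mathrm{He}^2$,

$$
\mathrm{He}^2(\overline\Phi_0,\overline\Phi_\theta)\le Ck\theta^2,\qquad
\mathrm{He}^2\{\Phi_\theta(\mathbf W),\overline\Phi_\theta\}\le Ck\epsilon^2 .
$$

Since $\int D\,d\lambda=0$, we have $\Phi^*-\overline\Phi_\theta=\int(\Phi_\theta-\overline\Phi_\theta)D\,d\lambda$. The Cauchy–Schwarz inequality gives, pointwise,

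$$
(\Phi^*-\overline\Phi_\theta)^2\le4\,\|D\|_\infty^2\ \overline\Phi_\theta\int\big(\Phi_\theta^{1/2}-\overline\Phi_\theta^{1/2}\big)^2d\lambda .
$$

Dividing by $\overline\Phi_\theta$ and integrating shows that $\mathrm{He}^2(\Phi^*,\overline\Phi_\theta)\le C^k\eta^2\epsilon^2$. As $\theta\le\eta\epsilon$, the cluster contributes at most $C^k\eta^2\epsilon^2$.

*Step 5:* A cluster of size $k$ lies within $4kh$ of its leftmost point. The expected number of such clusters is therefore at most

$$
n\binom{n-1}{k-1}(4kh)^{k-1}\le n\,e^k(4nh)^{k-1}.
$$

Because $s<1/2$, we have $nh\to0$. Averaging over the responses,

$$
\mathrm{He}^2\le Cn\epsilon^{\ell+1}+n\eta^2\epsilon^2\sum_{k\ge r}C^k(nh)^{k-1}
\le Cnh\epsilon+C\eta_0^2\,n^rh^{2s+r-1}\le o(1)+C\eta_0^2 . \qquad ∎
$$

**Lemma A.4.** Let $p\ge m+K$, and let $h\to0$ and $\theta\to0$. There is a constant $L_0=L_0(p,m,K)$ such that, for $L\ge L_0$ and large $n$, every working model has a counterpart in $\mathcal P$ with uniform response and CS equal to $\mathrm{span}(\Gamma_\theta)$. The two laws of the observed sample differ by $O(n^{-1})$ in total variation, and their matrices $\boldsymbol\Sigma$ and $\mathbf M$ differ by $O(n^{-2})$, uniformly in the node variables.

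**Proof of Lemma A.4.** Since $W(y)\in\mathcal V$, the predictor in (3.1) can be written as $\mathbf a\widetilde U+F_\theta\mathbf z$, where $\widetilde U$ and $\mathbf z$ are independent and normal given $Y$. The vector $\widetilde U$ has mean $\phi(Y)$ and covariance $I_K+\epsilon\mathbf a^{\mathrm T}W(Y)\mathbf a$. The vector $\mathbf z$ has mean zero and covariance $P\{I_p+\epsilon W(Y)\}P$, where $P=I_p-\mathbf a\mathbf a^{\mathrm T}$.

We store the response in a fractional part of the index, a device reminiscent of Bruna et al. (2021). Let $\varsigma=n^{-2}$ and $q(u)=u_1+\sum_{j=2}^Ku_j^2$. Keep (3.2), and define

$$
U=\widetilde U+\big[\varsigma\{\lfloor q(\widetilde U)/\varsigma\rfloor+Y\}-q(\widetilde U)\big]\mathbf e_1,\qquad \mathbf x=\mathbf aU+F_\theta\mathbf z .
$$

Then $\|U-\widetilde U\|\le\varsigma$ and $\Gamma_\theta^{\mathrm T}\mathbf x=U$. Almost surely, $Y$ is the fractional part of $q(U)/\varsigma$. Thus $Y\perp\!\!\!\perp\mathbf x\mid U$. Moreover $E(\mathbf z\mid U)=E(\mathbf z\mid U,Y)=0$, which is the linearity condition.

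To identify the CS, note that $U$, and hence $\mathbf x$, has an almost everywhere positive density. If $Y\perp\!\!\!\perp\mathbf x\mid P_{\mathcal S}\mathbf x$, then $Y$, being a function of $\mathbf x$, is almost surely a function of $P_{\mathcal S}\mathbf x$. For each $v\perp\mathcal S$ it follows that $q(u+\Gamma_\theta^{\mathrm T}v)-q(u)\in\varsigma\mathbb Z$ for almost all $u$. So the last $K-1$ coordinates of $\Gamma_\theta^{\mathrm T}v$ vanish and the first lies in $\varsigma\mathbb Z$. The same holds for every multiple of $v$, so $\Gamma_\theta^{\mathrm T}v=0$. Hence $\mathcal S\supseteq\mathrm{span}(\Gamma_\theta)$, and the CS is $\mathrm{span}(\Gamma_\theta)$.

With $\mathbf M_0=\mathbf a\,\mathrm{cov}\{\phi(Y)\}\,\mathbf a^{\mathrm T}$ and $\overline W=\int_0^1W(y)\,dy$, we have

$$
\mathbf M=\mathbf M_0+O(\varsigma),\qquad \boldsymbol\Sigma=\mathbf M_0+\Omega_\theta(\overline W)+O(\varsigma). \tag{A.8}
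$$

The matrix $\mathbf M_0$ has rank $K$, so Condition (1) holds.

For Condition (2), the conditional fourth moments are bounded, and

$$
\epsilon\|W(y)-W(y')\|\le2\epsilon\min(1,|y-y'|/h)\le2|y-y'|^\alpha .
$$

The vector $U-\varsigma Y\mathbf e_1$ is a function of $\widetilde U$ alone and has at most linear growth, uniformly in $\varsigma$. Differentiating the normal density shows that its first two conditional moments are uniformly Lipschitz in the mean and covariance of $\widetilde U$. This gives (2). From (3.2), $1\le32|\mathcal A|\pi_A\le16$ and $|\pi_A(y)-\pi_A(y')|\le C\omega\min(1,|y-y'|/h)\le C|y-y'|^\beta$. This gives (3) and (4). The constants in these checks depend only on $p$, $m$ and $K$.

Finally, condition on $(Y,\widetilde U)$ and $\boldsymbol\delta=A\in\mathcal A$. In both models $\mathbf x_A$ is normal with the same covariance, and the means are at most $\varsigma$ apart. The covariance tends uniformly to the submatrix $P_{AA}$. This is positive definite because, by (a) and $p-m\ge K$, no nonzero vector of $\mathrm{span}(\mathbf a)$ is supported on $A$. The total variation distance is thus at most $C\varsigma$ per subject. ∎

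**Proof of Theorem 1.** We have $E(\widehat w_I-w_I)^2\le1/n$. By Lemma A.1, it suffices to bound the mean square of each slice-moment error, truncated at one, for a suitable choice of $\nu_I^{kl}$.

(i) Let $\nu_I^{kl}$ be uniform on the union of the matched cells of $I$, or on $I$ if there are none. Let $N_I$ be the number of these cells. Condition on the cell and pattern of every subject.

By (3), the value recorded in a cell $J$ has mean $\int_Jg_A\mu_Z/\int_Jg_A$, where $A=A(Z)$. With bars denoting averages over $J$, this mean differs from $\overline\mu_Z$ by

$$
\frac{\big|\int_J(g_A-\overline g_A)(\mu_Z-\overline\mu_Z)\big|}{\int_Jg_A}\le L^3h^{s}.
$$

The recorded values are conditionally independent and have bounded variances. When $N_I>0$, the conditional mean squared error is therefore at most $C(h^{2s}+1/N_I)$.

A cell is matched if, for every $i$, the $i$th of $c$ disjoint subsamples of size $n'$ places a subject with the $i$th pattern in it. Since $nh\lesssim1$, this event has probability at least $\{1-(1-h/L)^{n'}\}^c\gtrsim(nh)^c$. Hence $EN_I\gtrsim n^ch^{c-1}$.

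Nondecreasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan (1983)). It follows that $\mathrm{var}(N_I)\le EN_I$ and $\mathrm{prob}(N_I<EN_I/2)\le4/EN_I$. The truncated mean squared error is thus at most

$$
C\{h^{2s}+(n^ch^{c-1})^{-1}\}\lesssim n^{-2\rho(c,s)} .
$$

(ii) Let $\nu_I^{kl}$ have density proportional to $\prod_ig_{A_i}$ on $I$. Then $\int\mu_Z\,d\nu_I^{kl}=\Psi_Z/\Psi_1$ and $\Psi_1\ge L^{-c}/H$. The choice of $N$ gives

$$
(nN)^{-s}\le(N/n)^{1/2}=n^{-\rho(2,s)} .
$$

It therefore suffices to show that $\widehat\Psi_Z$ has bias $O\{(nN)^{-s}\}$ and standard deviation $O\{(N/n)^{1/2}\}$.

Since $\beta\ge\alpha$, the function $u_1$ is $\alpha$-Hölder. For $t\ge1$ we have $\|D_tu_1\|_\infty\le C(n2^t)^{-\alpha}$ and $\|D_tu_i\|_\infty\le C(n2^t)^{-\beta}$, $i>1$. So $\Psi_Z$ is the absolutely convergent sum of the terms $\Psi(\mathbf t)=\int_I\prod_iD_{t_i}u_i$.

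If $\mathbf t$ is not admissible, the finest factor integrates to zero over intervals on which the others are constant, and $\Psi(\mathbf t)=0$. At most $(j+1)^c$ admissible $\mathbf t$ have $\sigma(\mathbf t)=j$, and at most $c^2$ of them have no more than two positive entries.

With exactly two positive entries, $|\Psi(\mathbf t)|\le C(n2^{\sigma(\mathbf t)})^{-s}$. The omitted terms of this type total $O\{(nN)^{-s}\}$. With three or more positive entries, $|\Psi(\mathbf t)|\le Cn^{-\alpha-2\beta}2^{-\beta\sigma(\mathbf t)}$, because $\sum_{i>1}t_i\ge\sigma(\mathbf t)$. The omitted terms of this type total at most

$$
C(\log n)^Cn^{-\alpha-2\beta}N^{-\beta}\le C(\log n)^C(N/n)^\beta(nN)^{-s}=o\{(nN)^{-s}\}.
$$

For the variance, $\widehat D_tu_i(y)$ is an average of $n'$ independent terms. Their kernel is bounded by $Cn2^t$ and supported on the interval of level $\max(t-1,0)$ that contains $y$. Hence

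$$
|\mathrm{cov}\{\widehat D_tu_i(y),\widehat D_tu_i(y')\}|\le C2^t\,\mathbf 1\{|y-y'|\le2/(n2^t)\}+C/n .
$$

The $c$ factors are independent and have bounded means. Expanding their product, with $S$ ranging over the nonempty subsets of $\{1,\ldots,c\}$,

$$
\mathrm{var}\Big(\int_I\prod_i\widehat D_{t_i}u_i\Big)\le\frac Cn\sum_S2^{\sum_{i\in S}t_i-\max_{i\in S}t_i}\le\frac{C2^{\sigma(\mathbf t)}}n .
$$

Now add the standard deviations of the retained terms. Those with at most two positive entries give a geometric sum of order $(N/n)^{1/2}$. The others give at most $C(\log n)^c\{N/(n\log^{2c}n)\}^{1/2}=C(N/n)^{1/2}$. ∎

**Proof of Theorem 2.** For $\theta\le1$, the projections onto $\mathrm{span}(\Gamma_0)$ and $\mathrm{span}(\Gamma_\theta)$ are at distance $\{2\theta^2/(1+\theta^2)\}^{1/2}\ge\theta$. Suppose two mixtures over $\mathcal P$, with these central subspaces, are within $1/2$ in total variation. Then every estimator errs by at least $\theta/2$ with probability at least $1/4$ under one of them, so $\mathcal R_n\ge\theta/4$. By Lemma A.4, it is enough to find two mixtures of working models with $\mathrm{He}\le1/4$.

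Put $s=\alpha+(r-1)\beta$. If $s\ge1/2$, take $h=1/n$, $W_j=0$, $\zeta_j=0$ and $\theta=\eta_0n^{-1/2}$. Then $\mathrm{He}^2\le Cn\theta^2=C\eta_0^2$, which gives $\mathcal R_n\gtrsim n^{-1/2}$.

If $s<1/2$, take $h$ and $\eta$ as in Lemma A.3, and let

$$
\theta=\eta\epsilon=\eta_0h^s\asymp n^{-\rho(r,s)}.
$$

It remains to verify (A.3). Let $|\mathcal B|<r$. By Lemma A.2, $\mathcal B$ covers no nonzero element of $\mathcal V^\perp$. The map $W\mapsto W|_{\mathcal B}$ therefore takes $\mathcal V$ onto the space of symmetric matrices covered by $\mathcal B$, since any such matrix orthogonal to the image lies in $\mathcal V^\perp$.

Let $\iota$ be a fixed linear right inverse of this map. On the matrices covered by $\mathcal B$, the map $X\mapsto\{F_\theta\,\iota(X)F_\theta^{\mathrm T}\}|_{\mathcal B}$ differs from the identity by $O(\theta)$, so it has a bounded inverse $\mathcal J$. Set

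$$
\tau_{\mathcal B}W=W+\epsilon^{-1}\,\iota\,\mathcal J\big[\{\Omega_0(W)-\Omega_\theta(W)\}|_{\mathcal B}\big].
$$

This map is affine and satisfies the identity in (A.3). On the unit ball, $\|\tau_{\mathcal B}W-W\|\le C\theta/\epsilon=C\eta$. Lemma A.3 with a small $\eta_0$ completes the proof. ∎

**Proof of Theorem 3.** Choose $r$ so large that $\rho(r,\alpha)<\alpha'$. Apply Lemma A.3 with $\beta=0$, $\theta=0$, $\tau_\emptyset W=W+\eta_0\mathbf a\mathbf a^{\mathrm T}$, and $\tau_{\mathcal B}$ the identity for $\mathcal B\ne\emptyset$. Then (A.3) holds, and $\epsilon\asymp n^{-\rho(r,\alpha)}$. With Lemma A.4, a small $\eta_0$ gives two mixtures over $\mathcal P$ within $1/2$ in total variation.

The matrix $\overline W$ is an average of the $W_j$ with weights at most $h$. It converges in probability to $0$ under the first prior and to $\eta_0\mathbf a\mathbf a^{\mathrm T}$ under the second. With $\boldsymbol\Sigma_0=I_p+\mathbf M_0$, (A.8) gives

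$$
\epsilon^{-1}\big(\boldsymbol\Sigma^{-1}\mathbf M-\boldsymbol\Sigma_0^{-1}\mathbf M_0\big)=-\boldsymbol\Sigma_0^{-1}\overline W\boldsymbol\Sigma_0^{-1}\mathbf M_0+o(1).
$$

The right side has different constant limits under the two priors. Every estimator therefore errs by at least a fixed multiple of $\epsilon$, with probability at least $1/4-o(1)$ under one of the mixtures. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 694-707.

Cook, R. D. (1998). *Regression Graphics: Ideas for Studying Regressions through Graphics.* Wiley, New York.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286-295.

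Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485-507.

Kim, J. and Shin, S. J. (2026). Sparse sufficient dimension reduction for block-missing multimodal data. arXiv:2611.38670.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316-342.

Li, L. and Lu, W. (2008). Sufficient dimension reduction with missing predictors. *J. Amer. Statist. Assoc.* **103**, 822-831.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1-20.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421. Institute of Mathematical Statistics.

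Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* **174**, 104526.

Yang, X. and Wang, Q. (2019). Sufficient dimension reduction under dimension-reduction-based imputation with predictors missing at random. *Statist. Sinica* **29**, 1751-1777.

Zhu, L. P., Wang, T. and Zhu, L. X. (2012). Sufficient dimension reduction in regressions with missing predictors. *Statist. Sinica* **22**, 1611-1637.
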